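# Larger Can Be Worse: Limits of Scalable Spectral Clustering with Cosine Similarity in a Sparse Two-Topic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2021) bounded the error of a scalable spectral clustering algorithm for cosine similarity and concluded that it improves with more data. We determine the limits of this conclusion in a balanced two-topic model with $n$ documents of expected length $L$ over $m$ words. We take $m$ polynomial in $n$, and $n$ between $m/L^2$ and $m/L$ with polynomial margins. Exact spectral clustering is consistent throughout this range. When degrees are computed once and a fixed fraction of low-degree documents is removed, the scalable algorithm's eigenspace error vanishes if and only if $n\gg m/L^{4/3}$, and we compute its limit at that scale. Slightly below that scale, with $k$-means solved exactly, the clustering has a phase transition at topic strength $1/3$. For very large vocabularies, we construct an example in which about 2% more documents raise the misclassification rate from $o(1)$ to $1/2-o(1)$.

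**Keywords.** spectral clustering, cosine similarity, lower bounds, bipartite block model

## 1. Introduction

Spectral clustering partitions a data set using the leading eigenvectors of a normalized similarity matrix. For cosine similarity, the data are the unit rows of $\mathbf X\in\mathbb R^{n\times m}$ and the weight matrix is $\mathbf W=\mathbf X\mathbf X^T-\mathbf I$. Algorithm 1 is the version of Ng, Jordan and Weiss [1].

> **Algorithm 1** (Exact spectral clustering)
> 1. Form $\mathbf D=\operatorname{diag}(d_i)=\operatorname{diag}(\mathbf W\mathbf 1)$ and $\widetilde{\mathbf W}=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$.
> 2. Stack the top $k$ eigenvectors of $\widetilde{\mathbf W}$ as columns.
> 3. Normalize the rows and apply $k$-means.

Chen [2] replaced the eigendecomposition by a singular value decomposition (SVD) of $\mathbf D^{-1/2}\mathbf X$, which amounts to adding $\mathbf D^{-1}$ to $\widetilde{\mathbf W}$. The justification is that $\mathbf D^{-1}$ is nearly constant on its diagonal once low-degree points are removed. An error bound followed in [3].

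We ask how far any such analysis can go for sparse documents, one of the two intended applications. We use the bipartite block model [4,5] in a case favorable to the algorithm: the ratio of the largest degree to the smallest tends to 1. Theorems 3.1 and 3.2 give the limiting eigenspace error. Theorems 3.3 and 3.4 describe the clusters in several ranges of $n$, and Corollary 3.1 shows that their accuracy is not monotone in $n$.

The closest earlier work is that of Florescu and Perkins [5]. In the same model, they showed that fluctuations on the diagonal of the Gram matrix localize the singular vectors of the *unnormalized* data, and that deleting the diagonal repairs this. Diagonal deletion is studied further in [6–9]. Cosine normalization makes the diagonal exactly constant, so their obstruction disappears. We show that degree normalization creates a new and polynomially larger one.

Our eigenvector formulas use the resolvent method for low-rank perturbations [10], which Ma and Kunisky [11] applied to matrices with a degree-dependent diagonal. To our knowledge, the exponent $4/3$, the transitions at $1/3$ and the non-monotonicity are new.

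## 2. A Review of the Scalable Algorithm and Its Error Bound

With $\widetilde{\mathbf X}=\mathbf D^{-1/2}\mathbf X$ we have

$$\widetilde{\mathbf X}\widetilde{\mathbf X}^T=\widetilde{\mathbf W}+\mathbf D^{-1}.\tag{1}$$

A subscript $K$ denotes restriction to the documents in a set $K$.

> **Algorithm 2** (Scalable spectral clustering [2,3])
> 1. Compute $\mathbf D$ and remove the $\lfloor\alpha n\rfloor$ points of lowest degree. Let $K$ be the remaining set.
> 2. Let $\widehat{\mathbf U}$ contain the top $k$ left singular vectors of $\widetilde{\mathbf X}_K$.
> 3. Normalize the rows of $\widehat{\mathbf U}$ and apply $k$-means.

As in the pseudocode of [3], degrees are computed once. Throughout, $k$-means means a global minimizer of the $k$-means objective, and ties are broken arbitrarily.

Let $\widetilde{\mathbf U}$ contain the top $k$ eigenvectors of $\widetilde{\mathbf W}_K$, and put

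$$\Delta=\|\widehat{\mathbf U}\widehat{\mathbf U}^T-\widetilde{\mathbf U}\widetilde{\mathbf U}^T\|_F .$$

The bound in [3] is $\Delta\le2\sqrt n\,\|\mathbf D_K^{-1}\|_2/\delta_k$, where $\delta_k$ is the $k$th eigengap. The Davis–Kahan theorem in the form of [12] replaces $\sqrt n$ by $\sqrt{2k}$. For a gap of constant order, both bounds tend to zero only if the degrees diverge.

## 3. Analysis

Take $k=2$. Fix topic labels $\mathbf z\in\{\pm1\}^n$ and word labels $\mathbf y\in\{\pm1\}^m$, each summing to zero, and a constant *topic strength* $\rho\in(0,1)$. The indicators $B_{iw}$ that document $i$ contains word $w$ are independent, with means

$$p_{iw}=p(1+\sqrt\rho\,z_iy_w),\qquad p=L/m .$$

Normalizing the rows of $\mathbf B$ gives $\mathbf X$. Put $c=nmp^2=nL^2/m$. **All results below assume** that $n\to\infty$ and that, for a fixed $\varepsilon>0$,

$$c\ge n^{\varepsilon},\qquad np\le n^{-\varepsilon},\qquad m\le n^{1/\varepsilon}.\tag{2}$$

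The governing parameter is

$$\sigma=\frac1{np\sqrt c}=\Big(\frac{n_*}{n}\Big)^{3/2},\qquad n_*=\frac m{L^{4/3}}.\tag{3}$$

Thus more documents mean a smaller $\sigma$.

Let $\mathrm{err}\in[0,1/2]$ be the fraction of clustered documents that are misclassified, under the better matching of clusters to topics. Limits of random quantities are in probability. We write $\ell=\log n$, and $\phi,\Phi$ for the standard normal density and distribution function, with $\bar\Phi=1-\Phi$. The constant $\eta>0$ may decrease from line to line. "W.o.p." means with probability $1-O(n^{-A})$ for every $A$. Finally, let

$$\mathbf u_1=\mathbf 1/\sqrt n,\quad \mathbf u_2=\mathbf z/\sqrt n,\quad \rho_1=1,\quad\rho_2=\rho,\quad \mathbf S=\sum_{j=1}^2\rho_j\mathbf u_j\mathbf u_j^T .$$

### 3.1. Insights

- The degrees are about $np$, with relative fluctuations $c^{-1/2}$. Their inverses therefore have absolute fluctuations of size $\sigma$, which compete with the eigenvalues $1$ and $\rho$ of $\mathbf S$.
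- Removing low-degree points gives the distribution of inverse degrees a sharp edge. For large $\sigma$, the singular vectors concentrate on documents that barely escaped removal.
- After row normalization, $k$-means must choose between separating the two topics, which are large but close, and cutting off a small but distant group at that edge.

We use the Davis–Kahan theorem, the scalar and matrix Bernstein inequalities [13], and two further published results.

**Cramér's theorem** (see [14, Section 4]). Let $T$ have variance 1 and be a sum of independent centered variables bounded by $b$. Then $\Pr(T>x)=\bar\Phi(x)\big(1+O((1+|x|^3)b)\big)$ whenever $(1+|x|^3)b\le1$.

**Yurinskii's coupling** [15, Chapter 10]. Consider a sum of independent centered vectors in $\mathbb R^n$ whose norms have third moments summing to $\mu$. For $\delta>0$, it can be coupled to a centered Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability $O(x(1+|\log x|))$, where $x=n\mu\delta^{-3}$.

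### 3.2. The degrees

Put $\omega=1-(1+\rho)/n$ and $\beta=L/(c\omega)$. Define $\xi_i$ by $d_i^{-1}=\beta+\sigma\xi_i$.

**Lemma 3.1.** With probability tending to 1, the following hold.

(a) Uniformly in $i$, $d_i=(1+o(1))np$. Moreover, $\|\omega\widetilde{\mathbf W}+(1-\omega)\mathbf I-\mathbf S\|_2=O(\ell/\sqrt c)$, and hence $\|\widetilde{\mathbf W}-\mathbf S\|_2\le n^{-\eta}$.

(b) Within each topic, the empirical distribution function of the $\xi_i$ is uniformly within $n^{-\eta}$ of $\Phi$.

(c) $\max_i|\xi_i|\le\sqrt{2\ell}$, the two largest $\xi_i$ are $(1-o(1))\sqrt{2\ell}$, and $\sum_i\xi_i^2=O(n)$.

*Proof.* Let $L_i=\sum_wB_{iw}$ and $s_w=\sum_iB_{iw}$. Let $\mathbf H$ be $\mathbf B\mathbf B^T$ with its diagonal deleted, and let $\mathbf h=\mathbf H\mathbf 1$. Then

$$\mathbb EL_i=L,\qquad \mathbb Es_w=np,\qquad \mathbb E\mathbf H=c(\mathbf S-(1-\omega)\mathbf I),\qquad \mathbb Eh_i=c\omega .$$

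Write $\mathbf H=\sum_w\mathbf H_w$, where $\mathbf H_w$ is the adjacency matrix of the clique of documents containing $w$. These matrices are independent, and $\|\mathbf H_w\|_2\le s_w$.

Since $\Pr(s_w\ge j)\le(np)^j$, w.o.p. all $s_w\le\ell$. Dropping the terms with $s_w>\ell$ changes the means below by less than any power of $n$, so we may truncate there when applying Bernstein's inequalities.

The matrix $\mathbb E\mathbf H_w^2$ is symmetric and entrywise nonnegative. Its $i$th row sum is $\mathbb E[B_{iw}(s_w-1)^2]\le4np^2$. The variance parameters of $\mathbf H$ and $h_i$ are therefore at most $4c$, and w.o.p.

$$|L_i-L|\le\ell\sqrt L,\qquad |h_i-c\omega|\le\ell\sqrt c,\qquad\|\mathbf H-\mathbb E\mathbf H\|_2\le\ell\sqrt c .$$

As $W_{ij}=H_{ij}/\sqrt{L_iL_j}$, we get $d_i=(h_i/L)(1+O(\ell/\sqrt L))$. Since $L=c/(np)\ge c$, it follows that $L_id_i=c\omega(1+O(\ell/\sqrt c))$. The identity $\widetilde W_{ij}=H_{ij}/\sqrt{L_id_iL_jd_j}$ now gives (a). Inverting the expression for $d_i$ and using $\sigma=L/c^{3/2}$ gives

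$$\xi_i=g_i+O\big(\ell^2/\sqrt c+\ell/n+\ell\sqrt{np}\big),\qquad g_i=(c\omega-h_i)/\sqrt c.\tag{4}$$

Next fix $i\ne j$, and let $s'_w=s_w-B_{iw}-B_{jw}$. Then $h_i=h_i'+H_{ij}$ with $h'_i=\sum_wB_{iw}s'_w$, and likewise for $j$. Given the other $n-2$ rows, $h'_i$ and $h'_j$ are independent. The conditional mean and variance of $h_i'$ are

$$\mu_i=\sum_wp_{iw}s'_w,\qquad V_i=\sum_wp_{iw}(1-p_{iw})(s'_w)^2 .$$

Here $\mathbb EV_i=c(1+O(np+1/n))$. Bernstein's inequality gives, w.o.p.,

$$|H_{ij}-\mathbb EH_{ij}|\le\ell\sqrt{c/n}+\ell^2,\quad|\mu_i-\mathbb Eh'_i|\le\ell\sqrt{pc}+\ell^2,\quad|V_i-\mathbb EV_i|\le\ell\sqrt c .$$

Hence $\xi_i=(\mu_i-h_i')/\sqrt{V_i}+O(n^{-\eta})$ w.o.p.

Apply Cramér's theorem conditionally, with $b=O(\ell/\sqrt c)$. For $|x|\le2\sqrt\ell$ we have $\bar\Phi(x)\ge n^{-3}$, which absorbs the exceptional events. Shifting such an $x$ by $O(n^{-\eta})$ multiplies $\bar\Phi(x)$ by $1+O(\ell n^{-\eta})$. Thus, uniformly in this range,

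$$\Pr(\xi_i>x)=\bar\Phi(x)(1+O(n^{-\eta})),\qquad\Pr(\xi_i>x,\ \xi_j>x)=\bar\Phi(x)^2(1+O(n^{-\eta})),$$

and the same holds for the $-\xi_i$.

The number $R$ of indices in a topic with $\xi_i>x$ therefore has variance at most $\mathbb ER+O(n^{-\eta})(\mathbb ER)^2$. Apply Chebyshev's inequality, with deviation $n^{1-\eta/4}$, at $\lceil n^{\eta/4}\rceil$ equally spaced quantiles of $\Phi$. A union bound and monotonicity give (b).

The first claim of (c) follows from $n\bar\Phi(\sqrt{2\ell})\to0$. The second follows from Chebyshev's inequality at $x=(1-\delta)\sqrt{2\ell}$ for each fixed $\delta\in(0,1)$. The third follows from the first and (b). □

From now on we work on the event of Lemma 3.1. Let $K_\pm=\{i\in K:z_i=\pm1\}$. If $|K_\pm|\ge\gamma n$ for a fixed $\gamma>0$, then $\mathbf S_K$ has rank two and its nonzero eigenvalues are at least $2\rho\gamma$. By Lemma 3.1(a) and the Davis–Kahan theorem,

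$$\|\widetilde{\mathbf U}\widetilde{\mathbf U}^T-\mathbf P\|_F\to0,\qquad\Delta^2=4-2\|\mathbf P\widehat{\mathbf U}\|_F^2+o(1),\tag{5}$$

where $\mathbf P$ projects onto the vectors that are constant on each of $K_\pm$.

### 3.3. The eigenspaces

For fixed $\alpha\in(0,1)$, let $q=\Phi^{-1}(1-\alpha)$ and define

$$G(t)=\int_0^\infty\frac{\phi(q-a)}{a+t}\,da,\qquad J(t)=\int_0^\infty\frac{\phi(q-a)}{(a+t)^2}\,da\qquad(t>0).$$

The function $G$ decreases from $\infty$ to $0$. For $t$ bounded above,

$$G(t)=\phi(q)\log(1/t)+O(1),\qquad J(t)\asymp1/t.\tag{6}$$

The set $K$ contains the indices with the smallest $\xi_i$. Put

$$\hat q=\max_{i\in K}\xi_i,\qquad a_i=\hat q-\xi_i\ge0,\qquad\mathbf A=\operatorname{diag}(a_i)_{i\in K},$$

and $N_\pm(x)=\#\{i\in K_\pm:a_i\le x\}$. Lemma 3.1(b) gives $\hat q=q+O(n^{-\eta})$ and, uniformly in $x\ge0$,

$$\tfrac2nN_\pm(x)=\Phi(q)-\Phi(q-x)+O(n^{-\eta}).\tag{7}$$

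In particular, $|K_\pm|\sim(1-\alpha)n/2$. By (1), the columns $\mathbf v_1,\mathbf v_2$ of $\widehat{\mathbf U}$ are the top eigenvectors of

$$\mathbf M=\widetilde{\mathbf W}_K-\sigma\mathbf A .$$

Since $\mathbf S_K$ has rank two and $\mathbf A\succeq0$, we have $\lambda_3(\mathbf M)\le n^{-\eta}$. When working on $K$, we also write $\mathbf u_j$ for its restriction to $K$.

**Lemma 3.2.** Let $\alpha\in(0,1)$, and let $\sigma$ be bounded away from zero with $\sigma=o(\ell)$. Define $t_1>t_2>0$ by $\rho_jG(t_j)=\sigma$. Then, up to signs,

$$\|\mathbf v_j-\mathbf f_j\|\le n^{-\eta},\qquad\mathbf f_j=J(t_j)^{-1/2}(\mathbf A+t_j\mathbf I)^{-1}\mathbf u_j .$$

*Proof.* By (6), both $t_j$ are bounded and at least $n^{-o(1)}$. Also $t_1-t_2\ge n^{-o(1)}$, because

$$\sigma(1/\rho-1)=G(t_2)-G(t_1)\le(t_1-t_2)J(t_2).$$

Integration by parts in (7) gives $\|\mathbf f_j\|=1+O(n^{-\eta})$ and

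$$\mathbf u_l^T(\mathbf A+t_j\mathbf I)^{-1}\mathbf u_j=G(t_j)\,1_{\{l=j\}}+O(n^{-\eta}).\tag{8}$$

Consequently,

$$(\mathbf M-\sigma t_j\mathbf I)\mathbf f_j=J(t_j)^{-1/2}(\rho_jG(t_j)-\sigma)\mathbf u_j+O(n^{-\eta})=O(n^{-\eta}).$$

So $\mathbf M$ has an eigenvalue within $O(n^{-\eta})$ of each $\sigma t_j$. These two eigenvalues differ from each other, and exceed $\lambda_3(\mathbf M)$, by at least $n^{-o(1)}$. They are therefore the top two. Expanding $\mathbf f_j$ in an eigenbasis of $\mathbf M$ finishes the proof. □

**Theorem 3.1.** Let $\alpha\in(0,1)$ and $\sigma\to\sigma_0\in[0,\infty]$.

(a) If $\sigma_0=0$, then $\Delta\to0$.

(b) If $0<\sigma_0<\infty$ and $\rho_jG(t_j)=\sigma_0$, then

$$\Delta^2\to4-\frac2{1-\alpha}\sum_{j=1}^2\frac{G(t_j)^2}{J(t_j)}>0 .$$

(c) If $\sigma_0=\infty$, then $\Delta^2$ tends to its largest possible value, 4. This remains true for any data-dependent choice of $K$ with $|K_\pm|\ge\gamma n$, where $\gamma>0$ is fixed.

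In particular, $\Delta\to0$ if and only if $n/n_*\to\infty$.

*Proof.* (a) Lemma 3.1(c) gives $\|\mathbf A\mathbf u_j\|=O(1)$, so $\|\mathbf M\mathbf u_j-(1-\alpha)\rho_j\mathbf u_j\|\to0$. As $\lambda_3(\mathbf M)\le n^{-\eta}$, the component of $\mathbf u_j$ outside the span of $\mathbf v_1,\mathbf v_2$ tends to zero. The vectors $\mathbf u_j/\sqrt{1-\alpha}$ form an asymptotically orthonormal basis of the range of $\mathbf P$, so (5) applies.

(b) Insert Lemma 3.2 and (8) into (5). The limit is positive by the strict Cauchy–Schwarz inequality $G^2<(1-\alpha)J$.

(c) Let $\boldsymbol\Xi=\operatorname{diag}(\xi_i)$. By (1), each column $\mathbf v$ of $\widehat{\mathbf U}$ is a unit eigenvector of $\widetilde{\mathbf W}_K+\sigma\boldsymbol\Xi_K$, say with eigenvalue $\sigma x$. Then $\|(\boldsymbol\Xi_K-x\mathbf I)\mathbf v\|\le2/\sigma$. Hence the part of $\mathbf v$ outside $T=\{i:|\xi_i-x|\le\sigma^{-1/2}\}$ has norm at most $2\sigma^{-1/2}$.

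By Lemma 3.1(b), $|T|=o(n)$ uniformly in $x$. A unit vector in the range of $\mathbf P$ has entries of size at most $(\gamma n)^{-1/2}$. Therefore

$$\|\mathbf P\mathbf v\|\le2\sigma^{-1/2}+\sqrt{|T|/(\gamma n)}\to0 ,$$

and (5) finishes the proof. □

Without the removal step, the transition occurs at a larger sample size and becomes abrupt.

**Theorem 3.2.** Let $\alpha=0$ and $\sigma\sqrt{2\log n}\to\tau\in[0,\infty]$. Then $\Delta^2$ tends to $0$ if $\tau<\rho$, to $2$ if $\rho<\tau<1$, and to $4$ if $\tau>1$.

*Proof.* Let $\mathbf M'=\widetilde{\mathbf W}+\sigma\boldsymbol\Xi$. Lemma 3.1 gives $\|(\mathbf M'-\rho_j\mathbf I)\mathbf u_j\|=O(\sigma)+o(1)$. Since $\mathbf S\succeq0$ has rank two, Weyl's inequalities give

$$\lambda_2(\mathbf M')\ge(1-o(1))\sigma\sqrt{2\ell}-o(1),\qquad\lambda_3(\mathbf M')\le\sigma\sqrt{2\ell}+o(1).$$

If $\rho_j>\tau$, then $\sigma\to0$ and $\rho_j-\lambda_3$ is bounded away from zero, so $\|\widehat{\mathbf U}^T\mathbf u_j\|\to1$. If $\rho_j<\tau$, then $\|\widehat{\mathbf U}^T\mathbf u_j\|\le(O(\sigma)+o(1))/(\lambda_2-\rho_j)\to0$. Now use (5). □

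### 3.4. The clusters

Fix $\alpha\in(0,1)$, and let $Y_i\in\mathbb R^2$ be the points given to $k$-means. We use a standard fact (compare [16, Lemma 5.3]). For distinct $Z_+,Z_-\in\mathbb R^2$,

$$\sum_i\|Y_i-Z_{z_i}\|^2=o\big(n\|Z_+-Z_-\|^2\big)\quad\Longrightarrow\quad\mathrm{err}\to0.\tag{9}$$

Indeed, if $C_i$ is the center assigned to $Y_i$, optimality gives $\sum\|C_i-Z_{z_i}\|^2\le4\sum\|Y_i-Z_{z_i}\|^2$. So $\|C_i-Z_{z_i}\|<\|Z_+-Z_-\|/2$ for all but $o(n)$ indices. Both topics contain such indices, and on them the two centers identify the topics.

Row normalization is controlled by

$$\Big\|\frac{\mathbf x}{\|\mathbf x\|}-\frac{\mathbf x'}{\|\mathbf x'\|}\Big\|\le\frac{2\|\mathbf x-\mathbf x'\|}{\|\mathbf x'\|}.\tag{10}$$

This also holds if a zero row $\mathbf x$ is assigned any unit vector.

The next lemma decides the competition described in Section 3.1.

**Lemma 3.3.** Let $0<t_2\le t_1\le1$ and $r_+r_-<0$. Put $r=\max|r_\pm|$ and $b=rt_1$. Let $Y_i^0$ be the unit vector with positive first coordinate and slope

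$$r_{z_i}\frac{a_i+t_1}{a_i+t_2}.$$

Suppose that

1. $r\to0$, $t_2\le b$ and $t_1\log(1/b)\to0$;
2. $N_\pm(x)\asymp nx$ uniformly for $b\le x\le1$;
3. $\sum_i\|Y_i-Y_i^0\|^2=o(n\min(b,r^2))$.

Then $\mathrm{err}\to0$ if $r/t_1\to\infty$, and $\mathrm{err}\to1/2$ if $r/t_1\to0$.

*Proof.* Let $Z_\pm=(1,r_\pm)/\sqrt{1+r_\pm^2}$, so that $\|Z_+-Z_-\|\asymp r$. Comparing slopes gives $\|Y_i^0-Z_{z_i}\|\le\min(2,b/a_i)$. Summing over dyadic ranges of $a_i$ with condition 2,

$$\sum_i\|Y_i^0-Z_{z_i}\|^2=O(nb),\qquad\sum_i\|Y_i^0-Z_{z_i}\|=O(nb\log(1/b))=o(nr).$$

If $r/t_1\to\infty$, then $b=o(r^2)$ and (9) applies.

Now let $r/t_1\to0$. The optimal partition maximizes

$$Q=\sum_{C}|C|\,\|\bar Y_C-\bar Y\|^2,$$

where $C$ runs over the two parts and bars denote means. The estimates above and condition 3 give $\sum\|Y_i-(1,0)\|=O(nr)$. Hence $\bar Y\to(1,0)$ and $\sum\|Y_i-\bar Y\|=O(nr)$. A partition whose smaller part has $n_0$ points therefore has $Q=O(n^2r^2/n_0)$.

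On the other hand, choose a topic whose slope $r_\pm$ has absolute value $r$. Let $C^*$ consist of its documents with $a_i\le b$, so that $|C^*|\asymp nb$. On $C^*$, the slopes of the $Y_i^0$ have one sign and absolute value at least $rt_1/(2b)=1/2$. By condition 3, the second coordinate of $\bar Y_{C^*}$ has absolute value at least $1/\sqrt5-o(1)$. Cutting off $C^*$ thus gives $Q=\Omega(nb)$.

The optimal partition must then have $n_0=O(nr^2/b)=O(nr/t_1)=o(n)$. Since the topics are asymptotically balanced in $K$, $\mathrm{err}\to1/2$. □

**Theorem 3.3.** Algorithm 1 has $\mathrm{err}\to0$ throughout the range (2). For Algorithm 2 with $\alpha\in(0,1)$:

(a) If $\sigma\to0$, then $\mathrm{err}\to0$.

(b) If $\sigma\to\infty$ and $\sigma=o(\log n)$, then $\mathrm{err}\to0$ for $\rho>1/3$, and $\mathrm{err}\to1/2$ for $\rho<1/3$.

*Proof.* For Algorithm 1, use (5) with all documents retained. For (a), use Theorem 3.1(a) as well. In both cases (10) shows that, after an orthogonal transformation, $\sum\|Y_i-(1,z_i)/\sqrt2\|^2=o(n)$. So (9) applies.

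For (b), the normalized rows of $[\mathbf f_1\ \mathbf f_2]$ from Lemma 3.2 have the form required by Lemma 3.3, with $r_\pm=\pm\sqrt{J(t_1)/J(t_2)}$. By (6),

$$t_1\asymp e^{-\sigma/\phi(q)},\qquad t_2\asymp t_1^{1/\rho},\qquad r\asymp\sqrt{t_2/t_1},\qquad b\asymp\sqrt{t_1t_2}.$$

These four quantities tend to zero and are at least $n^{-o(1)}$. Condition 1 follows from the display, and condition 2 follows from (7).

Since $a_i=O(\sqrt\ell)$, every entry of $\mathbf f_1$ is at least $n^{-1/2-o(1)}$. Lemma 3.2 and (10) give $\sum\|Y_i-Y_i^0\|^2\le n^{1-\eta}$, which implies condition 3. Finally,

$$r/t_1\asymp t_1^{(1/\rho-3)/2},$$

which tends to $\infty$ for $\rho>1/3$ and to $0$ for $\rho<1/3$. □

With still fewer documents, $t_2$ stops decreasing, because it reaches the spacing $1/n$ of the $a_i$. Meanwhile $t_1$ keeps decreasing, and this can reverse the outcome.

**Theorem 3.4.** Let $\alpha\in(0,1)$ and $m\ge n^{25}$. Suppose that

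$$\frac{\sigma}{\phi(q)\log n}\to\kappa,\qquad\rho<\kappa<\frac{2\rho}{1+\rho}.$$

Then Algorithm 2 has $\mathrm{err}\to0$ if $\kappa>1/3$, and $\mathrm{err}\to1/2$ if $\kappa<1/3$.

*Proof.* Note that $\kappa<1$. We have $c=\sqrt{m/n}/\sigma\ge n^{11}$ and $np=1/(\sigma\sqrt c)\le n^{-5}$. By (4), $\xi_i=g_i+O(\ell/n)$.

*Step 1: counts near the edge.* The vector $\mathbf g$ is the sum of the independent vectors $(\mathbb E\mathbf H_w-\mathbf H_w)\mathbf 1/\sqrt c$. Since

$$\mathbb E\|\mathbf H_w\mathbf 1\|^3\le\sum_{j\ge2}j^{9/2}(np)^j=O((np)^2),$$

their third moments sum to $O(n/\sqrt c)$. Yurinskii's coupling with $\delta=1/n$ has $x=O(n^5/\sqrt c)\to0$. So, with probability tending to 1, $\mathbf g$ is within $3/n$ of a Gaussian vector with the same covariance.

For $i\ne j$, word $w$ contributes $p_{iw}p_{jw}(1+O(np))$ to $\operatorname{Cov}(h_i,h_j)$. Hence $\operatorname{Cov}(g_i,g_j)=S_{ij}(1+O(np))$, and similarly $\operatorname{Var}g_i\to1$. By symmetry, these entries depend only on whether $i=j$ and whether $z_i=z_j$. The Gaussian vector therefore has the law of $(\lambda\chi_i+\zeta_{z_i})_i$, where the $\chi_i$ are independent standard normals, $\lambda\to1$, and $\zeta_\pm$ are centered with variance $O(1/n)$.

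Apply Bernstein's inequality to the intervals between the $j/n$ quantiles of $\Phi$. It shows that w.o.p. every interval of normal measure $\nu$ contains $\frac n2\nu(1+O(1/\ell))+O(\ell^3)$ of the $\chi_i$ from each topic. As $\hat q\to q$, we obtain, uniformly for $0\le x\le1$,

$$N_\pm(x)=(1+o(1))\tfrac n2\big(\Phi(q)-\Phi(q-x)\big)+O(\ell^3).\tag{11}$$

Put $G_\pm(t)=\frac2n\sum_{i\in K_\pm}(a_i+t)^{-1}$ and $t_0=1/(n\ell^2)$. Integration by parts gives $G_\pm(t)=(1+o(1))G(t)+O(1+\ell^3/(nt))$ for $0<t\le1$. Thus

$$G_\pm(t)=\phi(q)\log(1/t)+o(\ell)\quad(\ell^3/n\le t\le1),\qquad G_\pm(t_0)=O(\ell^5).\tag{12}$$

*Step 2: eigenvalues.* Let $\sigma'=\omega\sigma$ and $\mathbf M_0=\mathbf S_K-\sigma'\mathbf A$. In this proof, define $t_1\ge t_2$ by $\lambda_j(\mathbf M_0)=\sigma't_j$.

Fix $t>0$. By Sylvester's law of inertia, $t_j>t$ exactly when the $j$th eigenvalue of $(\mathbf A+t\mathbf I)^{-1/2}\mathbf S_K(\mathbf A+t\mathbf I)^{-1/2}$ exceeds $\sigma'$. The nonzero eigenvalues of this matrix are those of

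$$\mathbf T(t)=\frac12\begin{pmatrix}(1+\rho)G_+&(1-\rho)\sqrt{G_+G_-}\\(1-\rho)\sqrt{G_+G_-}&(1+\rho)G_-\end{pmatrix}.$$

For $\ell^3/n\le t\le1$, they equal $\rho_j\phi(q)\log(1/t)+o(\ell)$ by (12). Since $\rho<\kappa<1$, this gives $t_1=n^{-\kappa+o(1)}$ and $t_2\le\ell^3/n$.

Some $a_i$ equals zero, so one of $G_\pm(t_0)$ is at least $2\ell^2$. The other is at least $(1-o(1))\phi(q)\ell$, by (12) and monotonicity. Therefore

$$\lambda_2(\mathbf T(t_0))\ge\frac{\det\mathbf T(t_0)}{\operatorname{tr}\mathbf T(t_0)}=\frac{2\rho}{1+\rho}\Big(\frac1{G_+(t_0)}+\frac1{G_-(t_0)}\Big)^{-1}>\sigma'$$

for large $n$. Hence $t_2>t_0$, and so $t_2=n^{-1+o(1)}$.

*Step 3: eigenvectors.* Let $\mathbf f_1,\mathbf f_2$ now denote the corresponding unit eigenvectors of $\mathbf M_0$. The vector $\sigma'(\mathbf A+t_j\mathbf I)\mathbf f_j=\mathbf S_K\mathbf f_j$ is constant on each topic, so

$$\mathbf f_j(i)=\frac{\theta_{j,z_i}}{a_i+t_j}$$

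for some numbers $\theta_{j,\pm}$.

The off-diagonal entries of $\mathbf M_0$ are positive, so we may take $\mathbf f_1>0$ by the Perron–Frobenius theorem. All entries of $\mathbf S$ are $(1\pm\rho)/n$, which gives $\theta_{1,+}\asymp\theta_{1,-}$. Orthogonality to $\mathbf f_1$ forces $\theta_{2,+}\theta_{2,-}<0$.

For each topic and each $j$,

$$\sum_{i\in K_\pm}(a_i+t_j)^{-2}=n^{1+o(1)}/t_j .$$

For the upper bound, the sum is at most $nG_\pm(t_0)/t_j$. For the lower bound, use (11) to count the indices with $a_i\le\ell^6t_j$. It follows that $\max_\pm\theta_{j,\pm}^2=t_jn^{-1+o(1)}$.

The normalized rows of $[\mathbf f_1\ \mathbf f_2]$ thus have the form required by Lemma 3.3, with $r_\pm=\theta_{2,\pm}/\theta_{1,\pm}$ and

$$r=n^{(\kappa-1)/2+o(1)},\qquad b=n^{-(1+\kappa)/2+o(1)},\qquad r/t_1=n^{(3\kappa-1)/2+o(1)}.\tag{13}$$

Conditions 1 and 2 follow from (11), (13) and $0<\kappa<1$.

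*Step 4: returning to the data.* Lemma 3.1(a) gives $\|\omega\mathbf M+(1-\omega)\mathbf I-\mathbf M_0\|_2\le n^{-5}$. Since $\lambda_3(\mathbf M_0)\le0$, the second eigengap of $\mathbf M_0$ is at least $\sigma't_0$.

By the Davis–Kahan theorem, $\widehat{\mathbf U}$ is within $n^{-4+o(1)}$ of $[\mathbf f_1\ \mathbf f_2]$ after an orthogonal transformation of the plane. Such a transformation does not affect the $k$-means partition. All entries of $\mathbf f_1$ are at least $n^{-(1+\kappa)/2-o(1)}\ge1/n$, so (10) gives $\sum\|Y_i-Y_i^0\|^2\le n^{-6+o(1)}$. This verifies condition 3. Lemma 3.3 and (13) complete the proof. □

For $1/5<\rho<1/3$, the range of $\kappa$ in Theorem 3.4 contains $1/3$. This yields the promised example.

**Corollary 3.1.** Fix $\alpha\in(0,1)$ and $\rho=1/4$. For even $N\to\infty$, take $m=N^{25}$ and $L=N^{18}$, and put

$$n_c=N\big(\tfrac13\phi(q)\log N\big)^{-2/3}.$$

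With sample sizes rounded to even integers, the limiting misclassification rates are:

| Number of documents | Algorithm 1 | Algorithm 2 |
|---|---|---|
| $0.99\,n_c$ | $0$ | $0$ |
| $1.01\,n_c$ | $0$ | $1/2$ |
| $N\log N$ | $0$ | $0$ |

*Proof.* Here $n_*=N$, and (2) holds in all three cases. In the first two, $m\ge n^{25}$, and $\kappa$ equals $0.99^{-3/2}/3\in(1/3,2/5)$ and $1.01^{-3/2}/3\in(1/4,1/3)$, respectively. In the third, $\sigma\to0$. Apply Theorems 3.3 and 3.4. □

## 4. Discussions

The table lists the relevant sample sizes in this model. The first two rows ignore logarithmic factors, and the last two assume an eigengap of constant order.

| Requirement | Scale of $n$ |
|---|---|
| Recovery by diagonal deletion [5] | $m/L^2$ |
| Recovery by the SVD of the raw data [5] | $m/L^{3/2}$ |
| **$\Delta\to0$ for Algorithm 2 (necessary and sufficient)** | $m/L^{4/3}$ |
| The bound of [3] with $\sqrt n$ replaced by $\sqrt{2k}$ tends to zero | $m/L$ |
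| The bound of [3] tends to zero | $(m/L)^2$ |

Theorem 3.1 shows that the guarantee of [3] extends to data whose degrees all tend to zero. It also shows exactly where this extension ends, and that no other removal rule retaining a fixed fraction of each topic can move that end. By Theorem 3.2, the removal step saves a factor of order $(\log n)^{1/3}$ in the sample size.

Theorem 3.3(b) shows that the eigenspace distance alone cannot predict the clustering. There $\Delta^2\to4$ for every $\rho$, yet the output is almost perfect for $\rho>1/3$ and no better than chance for $\rho<1/3$. The failure can be avoided by applying an eigensolver to $\mathbf v\mapsto\widetilde{\mathbf X}(\widetilde{\mathbf X}^T\mathbf v)-\mathbf D^{-1}\mathbf v$, at an extra cost of $O(n)$ per product.

The results have the following limits.

- Our data lie outside the fixed-angle cone model of [3], so they do not contradict its corollary.
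- The statements are asymptotic, and the exponent 25 has not been optimized. For the 20 newsgroups data, [3] reports a standard deviation of about 0.01 for the retained inverse degrees, which suggests the benign regime of small $\sigma$.
- We have not analyzed recomputing the degrees after removal, or local optima of $k$-means. We determine $\mathrm{err}$ only in the ranges of Theorems 3.3 and 3.4.

## 5. Conclusion

In the sparse two-topic model (2), the scalable algorithm with a fixed positive removal fraction reproduces the exact eigenspace precisely when $n\gg m/L^{4/3}$. This is polynomially more data than exact spectral clustering needs. Below that scale its accuracy need not improve with the sample size: in our example, about 2% more documents turn an almost perfect clustering into an uninformative one.
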